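\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tp}{\widetilde{\pi}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\title{Cram\'er's theorem for trimmed sums\\ from an arbitrary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
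\maketitle

\begin{abstract}
Let $S$ be the sum of $n$ i.i.d.\ random variables with the $k$ smallest and the $m$ largest terms removed, and let $\ka=\min(k,m,n-k-m)$. We prove a Cram\'er type theorem for $S$ with no assumption on the underlying distribution. The tail of $S$ agrees with the tail of an explicit function of three independent normal variables, with relative error $O((1+x)/\sqrt\ka)$ at the probability level $1-\Phi(x)$, for $0\le x\le c\sqrt\ka$. The constants are absolute, and the error and the range are optimal. On the whole axis, again for every distribution, we show that $-\log\PP(S\ge t)$ equals a relative entropy $I(t)$ up to an error $O(\log(2+I(t))+I(t)/m)$. Under a local condition on the quantile function we obtain Cram\'er's formula in its classical form in the range $o(\sqrt\ka)$, and the normal zone $o(\ka^{1/6})$, without moment assumptions. For regularly varying tails we find the logarithmic asymptotics beyond the Cram\'er range.
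\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 60F10, 62G30, 60E15, 62E20.

\section{Introduction and main results}\label{intro}

Let $X_1,\dots,X_n$ be independent random variables with a common distribution function $F$. We write $X_{1:n}\le\dots\le X_{n:n}$ for their order statistics and $Q(y)=F^{-1}(y)=\inf\{x:F(x)\ge y\}$, $0<y<1$, for the quantile function. Given integers $k,m\ge1$ with $N=n-k-m\ge1$, put
\begin{equation}\label{S}
S=\sum_{i=k+1}^{n-m}X_{i:n},\qquad \al=\frac kn,\quad \be=\frac mn,\quad \ka=k\wedge m\wedge N .
\end{equation}
Thus $S/n$ is the trimmed mean. The trimming is called heavy if $\al,\be$ stay away from zero, and intermediate if $\ka\to\infty$ while $\al\vee\be\to0$.

The weak convergence of $S$ is understood for every $F$. Heavy trimming was treated by \citet{St}. For intermediate trimming, \citet{CHM} and \citet{GP} found necessary and sufficient conditions for asymptotic normality and described all possible limit laws. These are the laws of $\tau Z_3+f(Z_2)-g(Z_1)$, with independent standard normal $Z_i$ and convex $f,g$.

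Results on large deviations have needed assumptions on $F$. For heavy trimming, Cram\'er type theorems were proved by \citet{CVV} and \citet{G17}. The latter paper reaches the zone $o(n^{1/6})$ when $Q$ is Lipschitz near the trimming points. For fixed trimming proportions, \citet{HJQZ} derived saddlepoint approximations under regularity conditions, and \citet{GOR} found the exponential rate of fixed deviations. The intermediate case was first considered by \citet{G16}. She obtained the normal zone $c\sqrt{\log n}$ when $\EE|X_1|^p<\infty$ for some $p>c^2+2$, under conditions on the growth of $k$ and $m$. More recently \citet{OOR} obtained zones of polynomial width, with centering at $\EE X_1$, when $\EE|X_1|^p<\infty$ for some $p>2$ and $k=m=o(n^{(p-2)/(7p-8)})$.

Our purpose is to give a large deviation theory for $S$ which is as general as the theory of its weak convergence. In Theorems \ref{T1} and \ref{T2} the distribution may have atoms, gaps and arbitrarily heavy tails, it may depend on $n$, and $S$ need not be asymptotically normal.

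The letters $c,C$ denote positive absolute constants, whose values may vary. Except in the corollaries, constants implied by $O(\cdot)$ are absolute too. We write $\varphi$ for the standard normal density and $\bP=1-\Phi$ for its tail. Only right tails are considered. For left tails, replace $X_i$ by $-X_i$ and interchange $k$ and $m$.

We first define the approximating law. For integers $a,b\ge1$ and $z\in\mathbb R$, let $\theta=\theta_{a,b}(z)\in(0,1)$ be the solution of
\begin{equation}\label{theta}
a\log\frac{a}{(a+b)\theta}+b\log\frac{b}{(a+b)(1-\theta)}=\frac{z^2}2,\qquad
\sgn\Bigl(\theta-\frac a{a+b}\Bigr)=\sgn z .
\end{equation}
For $z=(z_1,z_2,z_3)\in\mathbb R^3$ put
\begin{equation}\label{uw}
u=\theta_{k,n-k}(z_1),\qquad w=u+(1-u)\,\theta_{N,m}(z_2),
\end{equation}
let $K_{u,w}(\la)=\log\bigl(\frac1{w-u}\int_u^we^{\la Q(y)}dy\bigr)$, and set
\begin{equation}\label{h}
h(z)=\begin{cases}
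\inf_{\la>0}\ \la^{-1}\bigl(NK_{u,w}(\la)+z_3^2/2\bigr),& z_3\ge0,\\[1mm]
\sup_{\la<0}\ \la^{-1}\bigl(NK_{u,w}(\la)+z_3^2/2\bigr),& z_3<0.
\end{cases}
\end{equation}
The function $h$ is continuous and nondecreasing in each variable. Let $Z=(Z_1,Z_2,Z_3)$ be a standard normal vector and
\[
\Pi(t)=\PP(h(Z)>t).
\]
Here is the main result.

\begin{theorem}\label{T1}
For every $F$, all $n,k,m$ and every $t\in\mathbb R$,
\begin{equation}\label{main}
|\PP(S>t)-\Pi(t)|\le \frac C{\sqrt\ka}\,\Pi(t)\sqrt{\log\frac e{\Pi(t)}}+Ce^{-c\ka},
\end{equation}
where the first term is zero if $\Pi(t)=0$. In particular, if $0\le x\le c\sqrt\ka$ and $\Pi(t)\ge\bP(x)$, then
\begin{equation}\label{main2}
\PP(S>t)=\Pi(t)\Bigl(1+O\Bigl(\frac{1+x}{\sqrt\ka}\Bigr)\Bigr).
\end{equation}
\end{theorem}

All results of this section are proved in Section \ref{proofs}.

The error and the range in \eqref{main2} are those of the Cram\'er--Petrov theorem for a sum of $\ka$ terms with exponential moments \citep[Chapter VIII]{P}. As in the limit laws quoted above, $Z_1$ and $Z_2$ account for the two trimming points and $Z_3$ for the observations between them.

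\begin{remark}{\em
The error and the range are optimal. Let $k=m\le n/3$ and $\PP(X_1=1)=1-\PP(X_1=0)=\be$. Then $S=N\wedge(\nu-m)^+$, where $\nu$ is binomial $(n,\be)$, and $\PP(\nu=i+1)\le\frac m{i+1}\PP(\nu=i)$ for $i\ge m$. So the tail of $S$ drops by a factor of at least $1+j/m$ at each integer $j\in(0,m)$. For $j\ge\sqrt m$ the corresponding $x$ is of order $j/\sqrt m$. Hence no approximation that is continuous in $t$ on $(0,m)$, as $\Pi$ is here, has a relative error of smaller order than $x/\sqrt\ka$.}
\end{remark}

Beyond this range the logarithmic asymptotics are still universal. Let $H(G|F)$ be the relative entropy of a law $G$ with respect to $F$, and define
\begin{equation}\label{I}
\T(G)=n\int_\al^{1-\be}G^{-1}(y)\,dy,\qquad I(t)=\inf\{nH(G|F):\T(G)\ge t\}.
\end{equation}
This is a three-dimensional problem: by Lemma \ref{Lh}, $I(t)=\inf\{|z|^2/2:h(z)\ge t\}$.

\begin{theorem}\label{T2}
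For every $F$, all $n,k,m$ and every $t$ with $I=I(t)<\infty$,
\begin{equation}\label{ld}
c\,(2+I)^{-C}e^{-(1+C/m)I}\le\PP(S\ge t)\le\Bigl(1+I+\frac{I^2}2\Bigr)e^{-I}.
\end{equation}
If $I(t)=\infty$, then $\PP(S\ge t)=0$.
\end{theorem}

Thus $-\log\PP(S\ge t)\sim I(t)$ as soon as $m\to\infty$ and $I(t)\to\infty$, however slowly. The rate \eqref{I} is the one given by Sanov's theorem, as in \citet{GOR}. What is new is that the errors depend on neither $n$ nor $F$. The term $I/m$ cannot be removed: if $n$ is fixed, $X_1$ is Bernoulli with mean $\eps\to0$ and $t=1/2$, then $\PP(S\ge t)\asymp\eps^{m+1}$, whereas $I(t)\sim(m+\frac12)\log(1/\eps)$. Distribution-free bounds of a similar kind for untrimmed sums are due to \citet{JP} and \citet{HK}.

Next we ask when the tail takes the classical form $\bP(\sqrt{2I(t)})$. For an untrimmed sum this is Cram\'er's formula with the whole Cram\'er series included. Some condition is needed. Indeed, let $k=m\to\infty$, $m=o(n)$, and let $X_1$ take the values $-n,0,1$ with probabilities $\al,1-2\al,\al$. Then $I(0)=0$, but $\PP(S>0)\to1/4$.

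Let $W^\circ=Q(\al)\vee(X_1\wedge Q(1-\be))$ be the Winsorized observation, and put
\[
\mu=\T(F),\qquad B^2=n\Var W^\circ,\qquad d=\frac{Q(1-\be)-Q(\al)}B .
\]
We assume that $B>0$. Since $W^\circ$ has atoms of mass at least $\al$ and $\be$ at its endpoints, always $d\le\sqrt{2/\ka}$. The function
\[
\psi(s)=\frac1B\Bigl\{\sqrt k\,Q\Bigl(\al+\frac{s\sqrt k}n\Bigr)+\sqrt m\,Q\Bigl(1-\be+\frac{s\sqrt m}n\Bigr)\Bigr\}
\]
is, up to an additive constant, the sum of the two auxiliary functions of \citet{CHM}. For $1\le R\le\sqrt\ka/2$ such that $\psi$ is defined on $[-R,R]$, let
\[
\Omega(R)=\psi(R)-\psi(-R),\qquad \omega(R)=\sup_{-R\le s\le R-1}\bigl(\psi(s+1)-\psi(s)\bigr).
\]
Finally, let $t_x=\max_{|z|\le x}h(z)$ for $x\ge0$. This is a continuous nondecreasing function of $x$, and $t_0=\mu$.

\begin{theorem}\label{T3}
Let $R$ be as above, $\omega=\omega(R)$ and $\Omega=\Omega(R)$. If $x\ge0$ and $1+x\le c\min(R,1/\omega)$, then $I(t_x)=x^2/2$ and
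\begin{gather}
|\PP(S>t_x)-\bP(x)|\le C(\omega+d)e^{-x^2/2}+Ce^{-cR^2},\label{cl1}\\
\Bigl|\frac{t_x-\mu}B-x\Bigr|\le Cx\bigl(\min\{\Omega,(1+x)\omega\}+xd\bigr).\label{cl2}
\end{gather}
\end{theorem}

\begin{corollary}\label{C1}
Let $\ka\to\infty$ as $n\to\infty$.

{\rm(i)} Suppose that $x_n\to\infty$, $x_n=o(\sqrt\ka)$, $x_n^3d\to0$, and $x_n^2\,\Omega(Ax_n)\to0$ for every $A>0$. Then
\begin{equation}\label{normal}
\PP(S-\mu>yB)=\bP(y)(1+o(1))\quad\text{uniformly in }0\le y\le x_n .
\end{equation}

{\rm(ii)} Let $\sigma=B/\sqrt n$ and fix $\delta\in(0,1/2]$. Suppose that $Q$ is Lipschitz on $\{|y-\al|\le\delta\al\}$ with constant $O(\sigma\al^{-3/2})$, and on $\{|1-y-\be|\le\delta\be\}$ with constant $O(\sigma\be^{-3/2})$. Then, uniformly in $t\ge\mu$ with $x=\sqrt{2I(t)}=o(\sqrt\ka)$,
\begin{equation}\label{CP}
\PP(S>t)=\bP(x)\Bigl(1+O\Bigl(\frac{1+x}{\sqrt\ka}\Bigr)\Bigr),
\end{equation}
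and \eqref{normal} holds for every $x_n=o(\ka^{1/6})$.
\end{corollary}

\begin{remark}{\em
The hypothesis of (ii) is a Lipschitz version of a condition used by \citet{GH} for the Berry--Esseen bound $O(\ka^{-1/2})$. It holds for all intermediate trimming sequences if $F$ has a density that varies regularly at $\pm\infty$ with indices less than $-1$, for example for the Cauchy law.

Under the assumptions of either Theorem 1.1 or Theorem 1.3 of \citet{G16}, one has $\Omega(A\sqrt{\log n})=o(1/\log n)$, and $d$ decays as a power of $n$. So (i) gives the zone $A\sqrt{\log n}$ for every $A$, whatever the order $p>2$ of the moment. Part (i) also gives the zone $o(n^{1/6})$ for an arbitrary $F$ and $k=[n\al_0]$, $m=[n\be_0]$, provided that $Q(\al_0)<Q(1-\be_0)$ and $Q$ is differentiable at $\al_0$ and $1-\be_0$. The last condition holds for almost all $\al_0,\be_0$.}
\end{remark}

Our last result evaluates the rate in Theorem \ref{T2} beyond the Cram\'er range.

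\begin{corollary}\label{C2}
Let $1-F$ vary regularly at $\infty$ with index $-\gamma<0$, $\gamma\ne2$, and let $F(-s)=O(1-F(s))$ as $s\to\infty$. If $k=m\to\infty$, $m=o(n)$ and $y/\sqrt m\to\infty$, then
\begin{equation}\label{rv}
-\log\PP(S-\mu\ge yB)\sim\min\Bigl\{\frac{y^2}2,\ \gamma m\log\frac{yB}{mQ(1-\be)}\Bigr\}.
\end{equation}
\end{corollary}

For $\gamma>2$ the two branches meet at $y^2\sim(\gamma-2)\,m\log(n/m)$. This is the analogue of Nagaev's boundary $y^2\sim(\gamma-2)\log n$ for untrimmed sums \citep[see][]{Na}.

\section{On the approach}\label{approach}

We write $X_i=Q(U_i)$ with independent uniform $U_i$. Given $U_{k:n}=u$ and $U_{n-m+1:n}=w$, the variable $S$ is a sum of $N$ independent copies of $Q_{u,w}(U_1)$, where $Q_{u,w}(s)=Q(u+(w-u)s)$. This conditioning is standard; see \citet{GP} and \citet{OOR}. The idea of integrating a conditional saddlepoint approximation over $(u,w)$ is due to \citet{HJQZ}, and the signed root variables in \eqref{theta} and \eqref{h} are those of \citet{LR}.

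For a general $F$ the conditional approximation fails, because a few summands may dominate the conditional sum. The new step is to slide the window $(u,w)$ to the right, keeping its length fixed. The same features of $Q$ that make the approximation poor make the conditional tail grow quickly under this motion. Lemma \ref{Lkey} bounds the error by this growth. An integration by parts then moves the derivative onto the density of the two order statistics, which does not involve $F$.

For a probability density $g$ on $(0,1)$ put $\Ent g=\int g\log g$. Let $\kl(p,q)$ be the relative entropy of two Bernoulli laws, so that $\kl(p,q)\ge(p-q)^2/(2(p\vee q))$. Lebesgue measure is denoted by $|\cdot|$. Besides the inequalities of Chernoff, Bernstein and Berry--Esseen, we use three known facts.

\smallskip
(F1) {\em The Gibbs variational principle.} Let $Y$ be bounded on $(0,1)$, $K(\la)=\log\int e^{\la Y}$ and $J\ge0$. Then
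\[
\max\Bigl\{\int Yg:\Ent g\le J\Bigr\}=\inf_{\la>0}\frac{K(\la)+J}\la,
\]
and this is continuous in $J$. Let $\Gamma$ be the set where $Y$ equals its essential supremum. If $J<-\log|\Gamma|$, the only maximizer is $g=e^{\la Y-K(\la)}$, with $\la\ge0$ determined by $\Ent g=J$. Otherwise every maximizer is carried by $\Gamma$.

(F2) \citep{E} If $Y_1,Y_2,\dots$ are i.i.d., then
\[
\sup_s\PP\Bigl(s\le\sum_{i=1}^jY_i\le s+1\Bigr)\le C\bigl(j\,\EE[(Y_1-Y_2)^2\wedge1]\bigr)^{-1/2}.
\]

(F3) \citep{Fe} If $Y_1,\dots,Y_j$ are independent and nonnegative with mean $1$, then $\PP(\sum Y_i<j+1)\ge1/13$.

\smallskip
For a density $f$ on $(0,1)$, we write $\T(f)$ for the value of $\T$ at the law of $Q(U)$, where $U$ has density $f$.

\begin{lemma}\label{Lh}
The function $h$ is continuous and nondecreasing in each variable, and
\[
t_x=\max\{\T(f):n\Ent f\le x^2/2\}=\max\{\T(G):nH(G|F)\le x^2/2\}.
\]
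Consequently $I(t)=\inf\{|z|^2/2:h(z)\ge t\}$, and the infimum is attained when it is finite.
\end{lemma}

\noindent{\bf Proof.} By (F1), $h(z)$ is the maximum (if $z_3\ge0$) or the minimum (if $z_3\le0$) of $N\int Q_{u,w}g$ over $N\Ent g\le z_3^2/2$. Monotonicity follows, since $u$ and $w$ are nondecreasing in $z_1,z_2$. Continuity follows too, because entropy balls are uniformly integrable, and $Q_{u,w}$ is locally uniformly bounded and continuous in $L^1$ as a function of $(u,w)$.

Given $u,w$ as in \eqref{uw} and a density $g$, put
\begin{equation}\label{f}
f(y)=\frac\al u\ \text{ on }(0,u),\quad \frac{N}{n(w-u)}\,g\Bigl(\frac{y-u}{w-u}\Bigr)\ \text{ on }(u,w),\quad\frac\be{1-w}\ \text{ on }(w,1).
\end{equation}
Then $n\Ent f=(z_1^2+z_2^2)/2+N\Ent g$ and $\T(f)=N\int Q_{u,w}g$. Any density can be brought to this form: take for $u,w$ its quantiles of orders $\al,1-\be$, and average it over $(0,u)$ and over $(w,1)$. This preserves $\T$ and does not increase the entropy, which proves the first equality. For the second, the law of $Q(U)$ has relative entropy at most $\Ent f$, and each $G\ll F$ arises, with equality, from $f=(dG/dF)\circ Q$. The lemma is proved.

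\begin{lemma}\label{Lbeta}
Let $\theta=\theta_{a,b}(z)$, $\theta_0=a/(a+b)$ and $\zeta=\theta_{a,b}^{-1}(\Theta)$, where $\Theta$ has the law ${\rm Beta}(a,b+1)$ or ${\rm Beta}(a+1,b)$.

{\rm(a)} For $z\ge0$, both $\PP(\zeta>z)$ and $\PP(\zeta<-z)$ are at most $e^{-z^2/2}$.

{\rm(b)} For $|z|\le c\sqrt{a\wedge b}$, the ratios $\theta/\theta_0$ and $(1-\theta)/(1-\theta_0)$ are $1+O(|z|/\sqrt{a\wedge b})$, and the density of $\zeta$ is $\varphi(z)\bigl(1+O((1+|z|)/\sqrt{a\wedge b})\bigr)$.

{\rm(c)} For $z\ge0$,
\[
\frac\theta{\theta_0}\le1+z+z^2,\qquad\frac{1-\theta}{1-\theta_0}\ge e^{-1-z^2/(2b)},\qquad
\PP(\zeta\ge z)\ge\frac{c\,e^{-(1+1/b)z^2/2}}{(1+z)^2}.
\]
\end{lemma}

\noindent{\bf Proof.} The variable $\Theta$ is the $a$-th or the $(a+1)$-th of $a+b$ uniform order statistics, so (a) is Chernoff's bound for the binomial law. Put $s=(a+b)\theta-a$ and $\sigma_0^2=ab/(a+b)$. Then
\begin{equation}\label{zs}
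\frac{z^2}2=-a\log\Bigl(1+\frac sa\Bigr)-b\log\Bigl(1-\frac sb\Bigr)=\int_0^s\frac{(a+b)y\,dy}{(a+y)(b-y)} .
\end{equation}
By a change of variables and Stirling's formula, $\zeta$ has density
\begin{equation}\label{dens}
c_{a,b}\,\varphi(z)\,\frac{\sigma_0z}s\cdot\frac{1-\theta}{1-\theta_0}\qquad\text{or}\qquad c_{a,b}\,\varphi(z)\,\frac{\sigma_0z}s\cdot\frac\theta{\theta_0}
\end{equation}
in the two cases, where $\log c_{a,b}=O(1/(a\wedge b))$. In the range of (b), \eqref{zs} gives $s=\sigma_0z(1+O(|z|/\sqrt{a\wedge b}))$, and (b) follows.

For $z\ge0$ the integral in \eqref{zs} is at least $s^2/(2(\sigma_0^2+s))$, so $s\le\sigma_0z+z^2$. Also $-b\log(1-s/b)\le z^2/2+s\le z^2/2+b$. This gives the first two bounds in (c). As $\sigma_0^2\ge1/2$, the third follows by integrating \eqref{dens} over $[z,z+1/(1+z)]$. The lemma is proved.

\medskip
The next lemma is the usual Cram\'er argument for bounded summands.

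\begin{lemma}\label{Lcr}
Let $Y_1,\dots,Y_j$ be i.i.d.\ with values in an interval of length $D$, variance $v>0$ and cumulant generating function $K$. Suppose that $\Delta=|\la|D\le2$, and put $r=\sgn(\la)\sqrt{2j(\la K'(\la)-K(\la))}$. Then $r=\la\sqrt{jv}\,e^{O(\Delta)}$, $K'(\la)-K'(0)=\la ve^{O(\Delta)}$ and
\[
\Bigl|\PP\Bigl(\sum Y_i>jK'(\la)\Bigr)-\bP(r)\Bigr|\le Ce^{-r^2/2}\frac D{\sqrt{jv}} .
\]
\end{lemma}

\noindent{\bf Proof.} Since $|K'''|\le DK''$, we have $K''=ve^{O(\Delta)}$ between $0$ and $\la$. As $r^2=2j\int_0^\la sK''(s)\,ds$, the first two claims follow. For $\la=0$ the third is the Berry--Esseen inequality. Let $\la>0$ and $q=\la\sqrt{jK''(\la)}=re^{O(\Delta)}$. Exponential tilting and the Berry--Esseen inequality for the tilted law show that the probability equals $e^{-r^2/2}(M(q)+O(D/\sqrt{jv}))$, where $M(q)=\int_0^\infty e^{-qy}\varphi(y)\,dy$. Now $\bP(r)=e^{-r^2/2}M(r)$ and $|M'(s)|\le s^{-2}$, so $|M(q)-M(r)|\le C\Delta/r\le CD/\sqrt{jv}$. For $\la<0$ apply the same argument to the complementary event. The lemma is proved.

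\medskip
We come to the main lemma. Assume for the moment that $Q$ is continuous and strictly increasing. Fix $t\in\mathbb R$ and $L\in(0,1)$. For $0<u<1-L$, let $(z_1,z_2)$ correspond to $(u,u+L)$ by \eqref{uw}, and put
\[
\pi(u)=\PP\Bigl(\sum_{i=1}^NQ(u+LU_i)>t\Bigr),\qquad\tp(u)=\PP\bigl(h(z_1,z_2,Z_3)>t\bigr).
\]
The function $\tp$ is nondecreasing. Outside the interval $\mathcal U=\{u:Q(u)<t/N<Q(u+L)\}$ we have $\pi=\tp\in\{0,1\}$. For $u\in\mathcal U$ write $K=K_{u,u+L}$, let $\la$ solve $NK'(\la)=t$, and set
\[
g(s)=e^{\la Q(u+Ls)-K(\la)},\qquad J=\la t-NK(\la)=N\Ent g,\qquad r=\sgn(\la)\sqrt{2J}.
\]
Then $\tp=\bP(r)$, and Chernoff's bound gives
\begin{equation}\label{crude}
|\pi-\tp|\le e^{-J}.
\end{equation}
The mean $K'(0)$ is strictly increasing in $u$, so $\la$ vanishes at no more than one point. The function $J$ is continuously differentiable in $u$, with $J'=-(N/L)(g(1)-g(0))$. Hence $J$ is monotone on each of the intervals $\{\la>0\}$ and $\{\la<0\}$. On these intervals, with $\osc g=|g(1)-g(0)|$,
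\begin{equation}\label{der}
|J'|=\frac NL\osc g,\qquad\tp'=\frac NL\,\frac{\varphi(r)}{|r|}\osc g .
\end{equation}

\begin{lemma}\label{Lkey}
Let $u\in\mathcal U$, $0<J\le N$, and suppose that $u^*=u+LJ/(4N)<1-L$. Then at least one of the following holds:

{\rm(A)} $|\pi(u)-\tp(u)|\le C(L/N)\,\tp'(u)$;

{\rm(B)} $|J'(u)|\ge N/(2L)$ and $\tp(u^*)\ge c\,e^{-63J/64}$.
\end{lemma}

\noindent{\bf Proof.} Put $\Delta=|\la|(Q(u+L)-Q(u))$ and $\bar g=\max g\ge1$, so that $\osc g=\bar g(1-e^{-\Delta})$. If $\Delta\le1$, then $\osc g\ge\Delta/2$, and Lemma \ref{Lcr} gives $|\pi-\tp|\le C\varphi(r)\Delta/|r|$. By \eqref{der}, this is (A).

Let $\Delta>1$. Then $\osc g\ge\bar g/2\ge1/2$, which gives the first half of (B). If $\la<0$, the second half holds because $\tp(u^*)\ge\tp(u)\ge1/2$. So let $\la>0$. Then $g$ is increasing. Put
\[
\tau=\frac J{4N}\le\frac14,\qquad s_0=|\{g\le1/2\}|.
\]

{\em Case 1: $s_0\le\tau$.} Since $g\log g-g+1\le(g-1)^2$, we have $\int_{s_0}^1(g-1)^2\ge4\tau-s_0\ge3\tau$. Also $0\le\int_{s_0}^1(g-1)\le\tau$. Therefore
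\[
\int_{s_0}^1\!\int_{s_0}^1(g(s)-g(s'))^2\,ds\,ds'\ge2\cdot\tfrac34\cdot3\tau-2\tau^2\ge4\tau=\frac JN .
\]
Let $\PP_g$ make the $U_i$ independent with density $g$, and put $\ell_i=\log g(U_i)$. We have $|\log g(s)-\log g(s')|\wedge1\ge|g(s)-g(s')|/\bar g$, and $g\ge1/2$ on $(s_0,1)$. Hence $N\EE_g[(\ell_1-\ell_2)^2\wedge1]\ge J/(4\bar g^2)$. Let $\Lambda=\sum_{i\le N}\ell_i-J$. Applying (F2) to unit intervals, we get
\[
\pi=e^{-J}\EE_g[e^{-\Lambda};\Lambda>0]\le Ce^{-J}\bar g/r .
\]
Since also $\tp\le\varphi(r)/r$ and $1\le\bar g\le2\osc g$, we obtain (A).

{\em Case 2: $s_0>\tau$.} Now $p_0=\int_0^\tau g\le\tau/2$. Let $H_0$ be the relative entropy of the density $g/(1-p_0)$ on $(\tau,1)$ with respect to the uniform law on that interval. By the chain rule,
\[
J/N\ge\kl(p_0,\tau)+(1-p_0)H_0\ge\tau/8+(1-\tau)H_0 .
\]
Define a density $g^*$ by $g^*(s)=(1-\tau)g(s+\tau)/(1-p_0)$ for $s<1-\tau$, and $g^*(s)=1$ otherwise. Then $N\Ent g^*=N(1-\tau)H_0\le31J/32$. Since $u^*=u+L\tau$ and $Q$ is increasing,
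\[
\int_0^1Q(u^*+Ls)g^*(s)\,ds\ge\frac1{1-p_0}\int_\tau^1Q(u+Ls)g(s)\,ds\ge\frac tN .
\]
By (F1), $\tp(u^*)\ge\bP(\sqrt{31J/16})\ge ce^{-63J/64}$. This is (B), and the lemma is proved.

\medskip
Finally we need the representation by Winsorized variables of \citet{GH} and \citet[Lemma 2.1]{G16}, with arbitrary Winsorizing levels. In this form it also contains the variational formula of \citet{RU}.

\begin{lemma}\label{LW}
Let $a\le b$ and $W_{a,b}(x)=a\vee(x\wedge b)$. For every law $G$,
\[
\T(G)=n\int W_{a,b}\,dG-ka-mb-\rho_\al(a)+\rho_{1-\be}(b),
\]
where $\rho_p(\xi)=n\int_0^p(G^{-1}-\xi)^++n\int_p^1(\xi-G^{-1})^+\ge0$. If $G^{-1}\le\xi$ on $(0,s)$ and $G^{-1}\ge\xi$ on $(s,1)$, then $\rho_p(\xi)\le n|s-p|\,|G^{-1}(p)-\xi|$.
\end{lemma}

\noindent{\bf Proof.} Let $q=G^{-1}$ and $W=W_{a,b}(q)$. Integrate the identities $W-a=(q-a)^+-(q-b)^+$ over $(0,\al)$, $W-q=(a-q)^+-(q-b)^+$ over $(\al,1-\be)$, and $W-b=(a-q)^+-(b-q)^+$ over $(1-\be,1)$, and add. The integrands in $\rho_p(\xi)$ vanish outside the interval between $p$ and $s$, and there they are at most $|q(p)-\xi|$. The lemma is proved.

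\section{Proofs}\label{proofs}

Put $U'=U_{k:n}$ and $U''=U_{n-m+1:n}$. The variables $U'$ and $(U''-U')/(1-U')$ are independent, with laws ${\rm Beta}(k,n-k+1)$ and ${\rm Beta}(N+1,m)$. Let $\zeta=(\zeta_1,\zeta_2)$ correspond to $(U',U'')$ by \eqref{uw}. Then $\zeta_1,\zeta_2$ are independent, and Lemma \ref{Lbeta} applies to each of them with $a\wedge b\ge\ka$.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} By enlarging $C$, we may assume that $\ka$ exceeds any given absolute constant.

We may also assume that $Q$ is continuous and strictly increasing. Indeed, the functions
\[
Q_j(y)=\int_0^1Q(y-ys/j)\,ds-(1-y)/j,\qquad j\ge2,
\]
have these properties and increase to $Q$, which is left-continuous. The corresponding $S_j$ increase to $S$. The corresponding $h_j$ increase to $h$, by the uniform integrability used in Lemma \ref{Lh}. So $\PP(S_j>t)\to\PP(S>t)$ and $\Pi_j(t)\to\Pi(t)$, and \eqref{main} passes to the limit.

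We regard $\pi$ and $\tp$ as functions of $(u,L)$ or, equivalently, of $(z_1,z_2)$. Then
\[
\PP(S>t)=\EE\pi(\zeta),\qquad\Pi(t)=\EE\tp(Z_1,Z_2).
\]
Let $\mathcal E=\{|z_1|\vee|z_2|\le c_0\sqrt\ka\}$, where $c_0$ is a small absolute constant, and let $\epsilon=(1+|z_1|+|z_2|)/\sqrt\ka$. By Lemma \ref{Lbeta}, each of $\zeta$ and $(Z_1,Z_2)$ lies outside $\mathcal E$ with probability at most $4e^{-c\ka}$. On $\mathcal E$ the ratio of their densities is $1+O(\epsilon)$, and
\begin{equation}\label{onE}
\frac u\al=1+O(\epsilon),\qquad\frac{1-u-L}\be=1+O(\epsilon),\qquad\frac LN\le\frac2n .
\end{equation}
For an event $A$ of probability $P>0$, Jensen's inequality applied to $e^{Z_i^2/4}$ gives $\EE[|Z_i|;A]\le CP\sqrt{\log(e/P)}$. Take $A=\{h(Z)>t\}$, and let $\mathcal R$ denote any quantity of the form of the right-hand side of \eqref{main}. We obtain
\begin{equation}\label{gauss}
\EE[\epsilon(\zeta)\tp(\zeta);\zeta\in\mathcal E]\le\mathcal R,\qquad|\EE\tp(\zeta)-\Pi(t)|\le\mathcal R .
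\end{equation}
It remains to show that $\EE|\pi(\zeta)-\tp(\zeta)|\le\mathcal R$.

The pair $(U',U''-U')$ has density
\[
p_L(u)={\rm const}\cdot u^{k-1}L^N(1-u-L)^{m-1},\qquad0<u<1-L .
\]
Fix $L$ and put $\mathcal A(L)=\int|p_L'|\,\tp\,du$. The function $\tp$ is nondecreasing in $u$, and $p_L$ vanishes at both endpoints. Hence
\begin{equation}\label{parts}
\int p_L\tp'\,du\le\int p_L\,d\tp\le\mathcal A(L),\qquad p_L(u)\tp(u)\le\int_u^{1-L}|p_L'|\,\tp\le\mathcal A(L).
\end{equation}

Let $\mathcal V$ be the set of $u\in\mathcal U$ such that $(u,L)$ corresponds to a point of $\mathcal E$ and $0<J\le c_0\ka$. For $u\in\mathcal V$ we have $u^*-u\le J/(2n)\le c_0\ka/n$. By \eqref{onE}, $u^*<1-L$, and for $y\in[u,u^*]$
\[
|(\log p_L)'(y)|=\Bigl|\frac{k-1}y-\frac{m-1}{1-y-L}\Bigr|\le Cn(c_0+\ka^{-1/2})\le\frac n{64},
\]
provided that $c_0$ is small and $\ka$ is large. Thus Lemma \ref{Lkey} applies on $\mathcal V$, and $p_L(u)\le e^{J/128}p_L(u^*)$.

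By \eqref{parts}, the points of $\mathcal V$ where (A) holds contribute at most $C(L/N)\mathcal A(L)$ to $\int p_L|\pi-\tp|\,du$. Where (B) holds, \eqref{crude} and \eqref{parts} give
\[
p_L(u)|\pi(u)-\tp(u)|\le p_L(u)e^{-J}\le Ce^{-J/128}p_L(u^*)\tp(u^*)\le C\frac LN\mathcal A(L)\,e^{-J/128}|J'(u)|.
\]
Since $J$ has at most two intervals of monotonicity, $\int e^{-J/128}|J'|\,du\le256$. Therefore
\[
\int_{\mathcal V}p_L|\pi-\tp|\,du\le C\frac LN\mathcal A(L).
\]
Where $J>c_0\ka$ we use \eqref{crude}. Integrating over $L$, we arrive at
\begin{gather*}
\EE|\pi(\zeta)-\tp(\zeta)|\le C\,\EE[|\Xi|\,\tp(\zeta)]+Ce^{-c\ka},\\
\Xi=\frac{U''-U'}N\Bigl(\frac{k-1}{U'}-\frac{m-1}{1-U''}\Bigr).
\end{gather*}
On $\{\zeta\in\mathcal E\}$ we have $|\Xi|\le C\epsilon(\zeta)$ by \eqref{onE}, so \eqref{gauss} applies. Further,
\[
\EE\Bigl(\frac{U''-U'}{U'}\Bigr)^2=\frac{(N+1)(N+2)}{(k-1)(k-2)},
\]
and the same formula holds with $1-U''$ in the denominator and $m$ in place of $k$. So $\EE\,\Xi^2\le C$, and the event $\{\zeta\notin\mathcal E\}$ contributes at most $Ce^{-c\ka}$ by the Cauchy--Schwarz inequality. This proves \eqref{main}. Relation \eqref{main2} follows, since $\bP(x)\ge ce^{-x^2/2}/(1+x)$. The theorem is proved.

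\medskip
\noindent{\bf Proof of Theorem \ref{T2}.} We begin with the upper bound. Put
\[
J=\inf\{s^2/2:\ s\ge0,\ h(\zeta_1,\zeta_2,s)\ge t\}.
\]
By \eqref{h} and Chernoff's bound, $\PP(S\ge t\,|\,\zeta)\le e^{-J}$. By Lemma \ref{Lh}, $J\ge I-((\zeta_1^+)^2+(\zeta_2^+)^2)/2$. By Lemma \ref{Lbeta}(a), each $(\zeta_i^+)^2/2$ is stochastically smaller than a standard exponential variable. With independent standard exponential $E_1,E_2,E_3$ we get
\[
\PP(S\ge t)\le\EE\min(1,e^{E_1+E_2-I})=\PP(E_1+E_2+E_3\ge I).
\]
This is the asserted bound, and it is zero if $I=\infty$.

For the lower bound we may again assume that $Q$ is continuous and strictly increasing. This time we use $Q_j(y)=\int_0^1Q(y+(1-y)s/j)\,ds+y/j$. Then $S_j\downarrow S$ almost surely, so $\PP(S_j\ge t)\to\PP(S\ge t)$. Moreover $I_j(t)\le I(t)$, and the lower bound in \eqref{ld} is decreasing in $I$.

Let $z$ maximize $h$ on the ball $|z|^2\le2I$. Then $h(z)\ge t$, and we may take all $z_i\ge0$. Let $u,w$ be given by \eqref{uw}. By (F1) there is a density $g=e^{\la Q_{u,w}-K_{u,w}(\la)}$ with $\la\ge0$, $N\Ent g=z_3^2/2$ and $N\int Q_{u,w}g=h(z)$.

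We first bound $M=\log g(1)=\max\log g\ge0$. By Lemma \ref{Lh}, the density $f$ in \eqref{f} maximizes $\T$ subject to $n\Ent f\le I$. It follows that $f(w-)\le f(w+)$. Otherwise, reflecting $f$ about $w$ on a short interval would preserve the entropy and strictly increase $\T$. With $\theta=\theta_{N,m}(z_2)$, this inequality reads $g(1)\le m\theta/(N(1-\theta))$. By Lemma \ref{Lbeta}(c), $M\le1+I/m+\log(1+z_2+z_2^2)$. Hence
\begin{equation}\label{A}
1\le A:=2M+2\log(2+I)\le C\bigl(\log(2+I)+I/m\bigr).
\end{equation}

Next we condition on $U_{k:n}$ and $U_{n-m:n}$. The variable $\Theta=(U_{n-m:n}-U_{k:n})/(1-U_{k:n})$ has law ${\rm Beta}(N,m+1)$ and is independent of $U_{k:n}$. If $U_{k:n}\ge u$ and $\Theta\ge\theta$, then $U_{n-m:n}\ge w$, and the $N-1$ points in between are conditionally i.i.d.\ and stochastically larger than uniform points of $(u,w)$. So Lemma \ref{Lbeta}(c), with $n-k\ge m$, gives
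\begin{equation}\label{low}
\PP(S\ge t)\ge c\,(2+I)^{-2}e^{-(1+1/m)(z_1^2+z_2^2)/2}\,\PP(\mathcal D),
\end{equation}
where $\mathcal D=\{\sum_{i<N}Q_{u,w}(U_i)+Q(w)\ge h(z)\}$.

Let $\PP_g$ and $\ell_i=\log g(U_i)$ be as in Lemma \ref{Lkey}. Put $\bar\ell=\EE_g\ell_1\in[0,M]$, $\Lambda=\sum_{i<N}(\ell_i-\bar\ell)$ and $q^2=\EE_g\Lambda^2$. Applying (F3) to the variables $(Q(w)-Q_{u,w}(U_i))/(Q(w)-h(z)/N)$, $i<N$, we obtain $\PP_g(\mathcal D)\ge1/13$.

We need two moment bounds. Since $g\log^2g\le C(1+M)(g\log g-g+1)$, we have $q^2\le C(1+M)I$, and so $q\le Ce^A$. Next, on the set where $|\log g-\bar\ell|>A$ we have $\log g<-M-2\log(2+I)$. On this set $g\le1/4$, so $g\log g-g+1\ge1/3$, and the set has measure at most $3I/N$. On it we also have $g|\log g-\bar\ell|^3\le8g|\log g|^3\le C\sqrt g\le C/(2+I)$. Consequently
\[
\sum_{i<N}\EE_g|\ell_i-\bar\ell|^3\le Aq^2+C .
\]

Let $C_1$ be a large absolute constant. If $q\ge C_1A$, then $\la>0$ and $\{\Lambda\ge0\}\subset\mathcal D$, and the Berry--Esseen inequality gives
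\[
\PP_g(0\le\Lambda\le C_1A)\ge(\varphi(1)C_1-C)A/q\ge1/q .
\]
If $q<C_1A$, then $\PP_g(\Lambda>6C_1A)\le1/36$ by Chebyshev's inequality. In both cases $\PP_g(\mathcal D,\ \Lambda\le6C_1A)\ge ce^{-A}$. Hence
\[
\PP(\mathcal D)=\EE_g\bigl[e^{-(N-1)\bar\ell-\Lambda};\mathcal D\bigr]\ge c\,e^{-z_3^2/2-CA}.
\]
Together with \eqref{A} and \eqref{low}, this gives the lower bound. The theorem is proved.

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.} We Winsorize at the quantiles of the optimal law in \eqref{I}, rather than at those of $F$. Call $\{|y-\al|\le R\sqrt k/n\}$ the lower window and $\{|1-y-\be|\le R\sqrt m/n\}$ the upper window. In the first $y/\al\in[\frac12,\frac32]$, and in the second $(1-y)/\be\in[\frac12,\frac32]$.

{\em Step 1: the optimal law.} Let $\mathcal K=\{f:n\Ent f\le x^2/2\}$, and let $G_f$ be the distribution function of a density $f$. For $f\in\mathcal K$ we have $n\kl(G_f(y),y)\le x^2/2$. Therefore
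\begin{equation}\label{win}
n|G_f(y)-y|\le3x\sqrt k\ \text{ in the lower window},
\end{equation}
and the same holds with $\sqrt m$ in the upper window. Put $s_1=3x+1\le R/4$ and
\[
\eta=\psi(s_1)-\psi(-s_1)\le\min\{\Omega,6(1+x)\omega\}\le6c .
\]
Let $a\le b$ be any quantiles of orders $\al$ and $1-\be$ of $Q(U)$ under some $f\in\mathcal K$. By \eqref{win}, $a$ lies between the values $Q(\al\pm s_1\sqrt k/n)$, and $b$ lies between the values $Q(1-\be\pm s_1\sqrt m/n)$. Hence
\begin{equation}\label{ab}
\sqrt k\,|a-Q(\al)|+\sqrt m\,|b-Q(1-\be)|\le\eta B .
\end{equation}
Put $W_i=W_{a,b}(X_i)$. Then
\[
|W_1-W^\circ|\le|a-Q(\al)|\,\mathbf 1\{U_1\le3\al/2\}+|b-Q(1-\be)|\,\mathbf 1\{1-U_1\le3\be/2\},
\]
and so
\begin{equation}\label{var}
\sqrt{n\Var W_1}=B(1+O(\eta)),\qquad b-a\le B(d+\eta/\sqrt\ka)\le CB(d+\omega).
\end{equation}
In particular $a<b$, if $c$ is small.

Now let $f$ be any maximizer of $\T$ on $\mathcal K$, let $G$ be the law of $Q(U)$ under $f$, and put $b=G^{-1}(1-\be)$. For $a\le b$ and $g\in\mathcal K$ let
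\[
\phi(a,g)=n\int W_{a,b}(Q)\,g-ka-mb .
\]
This is convex in $a$ and linear in $g$. If $q$ is the quantile function of $Q(U)\wedge b$ under $g$, the minimum over $a\le b$ is attained at $a=q(\al)$ and equals $n\int_\al^1q-mb$. This is at most $\T(g)$, with equality for $g=f$. Thus $\max_g\min_a\phi=\min_a\phi(a,f)=t_x$.

By \eqref{win}, $a$ may be restricted to a compact interval, and $\mathcal K$ is convex and weakly compact in $L^1$. The minimax theorem \citep{Si} gives an $a\le b$ with $\max_g\phi(a,g)=t_x$. For this $a$ we have $\phi(a,f)=t_x$. So $a$ minimizes $\phi(\cdot,f)$, which makes it an $\al$-quantile of $G$, and $f$ maximizes $\int W_{a,b}(Q)g$ on $\mathcal K$. We fix these $a,b$. Relations \eqref{ab} and \eqref{var} hold for them.

Since $a<b$ and $G(a)\ge\al$, the density $f$ is not carried by $\{W_{a,b}(Q)=b\}$. By (F1),
\[
f=e^{\la W_{a,b}(Q)-K(\la)},\qquad\la\ge0,\qquad n\Ent f=x^2/2,
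\]
where $K$ is the cumulant generating function of $W_1$. As this holds for every maximizer, $I(t_x)=x^2/2$.

Let $G_f(u)=\al$ and $G_f(w)=1-\be$. Then $Q(u)\le a\le Q(u+)$ and $b=Q(w)$. By \eqref{win}, $n|u-\al|\le3x\sqrt k$ and $n|1-w-\be|\le3x\sqrt m$. The density $f$ is nondecreasing, and it equals $\al/u$ on $(0,u)$ and $\be/(1-w)$ on $(w,1)$. So $1/2\le f\le2$ and $\Delta=\la(b-a)\le2$. By Lemma \ref{Lcr} and \eqref{var},
\begin{equation}\label{la}
\la\le Cx/B,\qquad\Delta\le C(xd+\eta).
\end{equation}

{\em Step 2: proof of \eqref{cl2}.} We have $t_x=nK'(\la)-ka-mb$. By Lemma \ref{Lcr}, $n(K'(\la)-K'(0))=x\sqrt{n\Var W_1}\,e^{O(\Delta)}$. By Lemma \ref{LW} for the law $F$ and by \eqref{ab}, $|nK'(0)-ka-mb-\mu|\le3x\eta B$. These relations, with \eqref{var} and \eqref{la}, give \eqref{cl2}.

{\em Step 3: proof of \eqref{cl1}.} Let $\Sigma=\sum_{i\le n}W_i-nK'(\la)$. By Lemma \ref{Lcr} and \eqref{var},
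\begin{equation}\label{lin}
|\PP(\Sigma>0)-\bP(x)|\le C(d+\omega)e^{-x^2/2}.
\end{equation}
Put $\nu(y)=\#\{i:U_i\le y\}$. Lemma \ref{LW} for the empirical law gives
\begin{equation}\label{rem}
|S-t_x-\Sigma|\le|\nu(u)-k|\,|X_{k:n}-a|+|\nu(w)-(n-m)|\,|X_{n-m:n}-b| .
\end{equation}
Let $A_0=\emptyset$. For $1\le j\le j_0=[R/4]$, let $A_j$ be the event that
\begin{align*}
|\nu(y)-nG_f(y)|&<j\sqrt k&&\text{for }y=u,\ u\pm2j\sqrt k/n,\\
|\nu(y)-nG_f(y)|&<j\sqrt m&&\text{for }y=w,\ w\pm2j\sqrt m/n .
\end{align*}
These six points lie in the respective windows. Since $f\ge1/2$, on $A_j$ we have $|U_{k:n}-u|\le2j\sqrt k/n$ and $|U_{n-m:n}-w|\le2j\sqrt m/n$. By \eqref{rem},
\begin{equation}\label{remj}
|S-t_x-\Sigma|\le8j^2\omega B\quad\text{on }A_j .
\end{equation}
Also $\PP(A_{j_0}^c)\le Ce^{-cR^2}$, by \eqref{win} and Bernstein's inequality.

Let $\PP_f$ make the $U_i$ independent with density $f$. We claim that for $0\le j\le j_0$ and $l\ge0$,
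\begin{equation}\label{conc}
\PP_f(A_j^c,\ |\Sigma|\le lB)\le Ce^{-j^2/12}(l+d+\omega).
\end{equation}
If the $U_i$ are i.i.d.\ with any density between $1/4$ and $4$, then $\Var\Sigma\ge cB^2$. By \eqref{var} and the Berry--Esseen inequality, the event $\{|\Sigma|\le lB\}$ then has probability at most $C(l+d+\omega)$. This proves \eqref{conc} for $j=0$. For $j\ge1$, the event $A_j^c$ is a union of twelve one-sided events, such as $\{\nu(y)-nG_f(y)\ge j\sqrt k\}$. The indicator of this event is at most
\[
\exp\bigl\{\vartheta\bigl(\nu(y)-nG_f(y)-j\sqrt k\bigr)\bigr\},\qquad\vartheta=j/(6\sqrt k).
\]
As $nG_f(y)\le3k$, this variable has $\PP_f$-mean at most $e^{3k\vartheta^2-\vartheta j\sqrt k}=e^{-j^2/12}$. After normalization it turns $\PP_f$ into a product law whose marginal density lies between $1/4$ and $4$, so the preceding bound applies. The other eleven events are treated in the same way, with $n-\nu(y)$ and $m$ in the upper window. This proves \eqref{conc}.

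Finally, $A_{j_0}\subset\bigcup_{j=1}^{j_0}(A_j\setminus A_{j-1})$ and $d\PP/d\PP_f=e^{-x^2/2-\la\Sigma}$. By \eqref{la}, \eqref{remj} and \eqref{conc},
\begin{align*}
|\PP(S>t_x)-\PP(\Sigma>0)|&\le\PP(A_{j_0}^c)+\sum_{j=1}^{j_0}\PP\bigl(A_{j-1}^c,\ |\Sigma|\le8j^2\omega B\bigr)\\
&\le Ce^{-cR^2}+Ce^{-x^2/2}\sum_{j\ge1}e^{Cx\omega j^2-(j-1)^2/12}(j^2\omega+d).
\end{align*}
Since $x\omega\le c$, the last sum is at most $C(\omega+d)$. With \eqref{lin} this gives \eqref{cl1}. The theorem is proved.

\medskip
\noindent{\bf Proof of Corollary \ref{C1}.} (i) Take $R=Ax_n$ with a large constant $A$. Since $\omega\le\Omega=o(x_n^{-2})$, Theorem \ref{T3} applies to all $x\in[0,2x_n]$ when $n$ is large. By \eqref{cl1}, $\PP(S>t_x)\sim\bP(x)$ uniformly in this range. By \eqref{cl2}, $y(x)=(t_x-\mu)/B=x+o(1/x_n)$, so $\bP(y(x))\sim\bP(x)$. The function $y(x)$ is continuous and $y(0)=0$, so it takes all values in $[0,x_n]$.

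(ii) Take $R=\delta\sqrt\ka$. Then $\omega+d=O(\ka^{-1/2})$. If $t\ge\mu$ and $x=\sqrt{2I(t)}<\infty$, then $t=t_x$ by Lemma \ref{Lh} and continuity, so \eqref{cl1} gives \eqref{CP}. For the last assertion we may assume that $x_n\to\infty$. Then $\Omega(Ax_n)=O(x_n/\sqrt\ka)$, and (i) applies. The corollary is proved.

\medskip
\noindent{\bf Proof of Corollary \ref{C2}.} Put $q=Q(1-\be)$, $t=yB$ and $\varrho=t/(mq)$, and let $M_n$ be the minimum in \eqref{rv}. We have $|Q(\al)|=O(q)$ and, for large $n$, $B^2\ge mq^2/4$. So $\varrho\to\infty$ and $M_n\to\infty$. By Theorem \ref{T2}, it suffices to show that $I(\mu+t)\sim M_n$. Fix $\eps\in(0,1)$.

If $\gamma>2$, then $B^2\sim n\Var X_1$. If $\gamma<2$, Karamata's theorem gives
\begin{equation}\label{kar}
n\EE(X_1^2\wedge s^2)=O(ms^2)\quad\text{uniformly in }s\ge q .
\end{equation}
In this case $\varrho=O(y/\sqrt m)$, and the minimum in \eqref{rv} is eventually its second term.

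{\em Lower bound for $I$.} Let $J=nH(G|F)\le(1-\eps)M_n$, and put $a=Q(\al)$, $b=G^{-1}(1-\be)$ and $b'=q\varrho^{1-\eps/2}$. By Potter's bounds, $1-F(b')\le\be\varrho^{-\gamma(1-3\eps/4)}$ for large $n$. If $b>b'$, then $1-G(b')\ge\be$, and
\[
J\ge n\kl(\be,1-F(b'))\ge\gamma(1-3\eps/4)\,m\log\varrho-m,
\]
which is impossible for large $n$. Thus $b\le b'$. If $b<a$, then $\T(G)<\mu$. Otherwise Lemma \ref{LW}, (F1) and Bernstein's bound for the cumulant generating function give
\[
\T(G)-\mu\le n\int W_{a,b}\,d(G-F)\le\sqrt{2nJ\Var W_{a,b}(X_1)}+J(b-a)/3 .
\]
The last term is $O(mb'\log\varrho)=o(t)$. The square root is at most $(\sqrt{1-\eps}+o(1))t$ if $\gamma>2$, and it is $o(t)$ by \eqref{kar} if $\gamma<2$. These bounds are uniform in $G$. Hence $I(\mu+t)\ge(1-\eps)M_n$ for large $n$.

{\em Upper bound for $I$.} Put $p=(1+\eps)\be$ and $s=2\varrho q/\eps$. Let $G$ be the mixture, with weights $1-p$ and $p$, of $F$ and the law of $X_1$ given $X_1>s$. Then $G^{-1}\ge Q$ everywhere and $G^{-1}\ge s$ on $(1-p,1)$. So $\T(G)-\mu\ge\eps m(s-q)\ge t$. With $\tau=1-F(s)=\be\varrho^{-\gamma+o(1)}$, we get
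\[
I(\mu+t)\le n(p+\tau)\log(1+p/\tau)\sim(1+\eps)\gamma m\log\varrho .
\]

It remains to consider $\gamma>2$ and those $n$ for which $M_n=y^2/2$. For them $y^2=O(m\log(n/m))=o(n)$. Let $\chi=W_{-A,A}-\EE W_{-A,A}(X_1)$, where $A$ is so large that $\EE[X_1\chi(X_1)]>\Var X_1/(1+\eps)$. Put $\vartheta=(1+\eps)y/B\to0$ and $dG=(1+\vartheta\chi)\,dF$. Then $nH(G|F)\le(1+o(1))(1+\eps)^2y^2/2$. Moreover $F(s)-G(s)=\vartheta\,\EE[\chi(X_1);X_1>s]\ge0$, and
\[
\T(G)-\mu=n\int\bigl|[G(s),F(s)]\cap[\al,1-\be]\bigr|\,ds .
\]
By Fatou's lemma, $\liminf(\T(G)-\mu)/(n\vartheta)\ge\EE[X_1\chi(X_1)]$. So $\T(G)\ge\mu+t$ for large $n$. Since $\eps$ is arbitrary, the corollary is proved.

\end{document}
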